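# Shallow traps keep Langevin training on the barren plateaus of random circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barren plateau makes gradients exponentially expensive to measure. We ask what happens to an optimizer that pays this price. We consider circuits of $m$ random Pauli rotations on $n$ qubits, with $100n\le m\le cn^2/\log^2n$, in two settings. In the first, the Hamiltonian is any sum of polynomially many Pauli strings, and the circuit ends with a Haar-random layer conditioned on the ground state being reachable. In the second, the observable is a random sum of superpolynomially many Pauli strings. Training is modeled by Langevin dynamics from a random point, at a temperature $\tau$ measured in units of the plateau's fluctuations. For a window of small nonzero temperatures, we prove that with high probability the loss stays exponentially small for a time $\exp(\tau^{-1/2})$. In the first setting the window includes $\tau=2^{-n/1000}$, so this time is doubly exponential in $n$. Almost all of it is spent next to exact, exponentially shallow local minima.

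## I. Introduction

Barren plateaus (BPs) [1] are usually treated as a statistical obstacle to training variational quantum algorithms (VQAs). Gradients and loss differences are exponentially small, so exponentially many measurements are needed to resolve them [2]. This does not say whether an optimizer that resolves them would succeed. The answer depends on the local minima (LM) of the loss.

Worst-case VQAs are hard to optimize globally [3], and even locally [4]. In random-matrix descriptions of underparameterized circuits, most LM are poor [5–7]. Nemkov, Kiktenko and Fedorov [8] contrasted two kinds of LM on a BP. One kind consists of the exponentially shallow bumps suggested by Ref. [5]. The other consists of their *siloed* minima, which optimize a few Pauli terms and lie in deep, narrow gorges. They found approximate siloed LM under a persistence assumption on the BP, and conjectured exact ones.

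Neither the existence of minima nor their expected number determines where training ends. A single deep minimum could have a larger basin than all the bumps together. High-dimensional dynamics can also keep sliding along almost flat directions instead of getting trapped [9].

Here we determine the outcome for low-temperature Langevin dynamics in two random models: the shallow bumps catch the optimizer. Both models use between $100n$ and $cn^2/\log^2n$ random Pauli rotations. One allows any polynomial-size Hamiltonian, and uses a Haar-random layer through which the ground state is exactly reachable. The other is the random-observable model of Ref. [8], with Gaussian coefficients and superpolynomially many terms.

In the temperature window (3) below, the optimizer stays on the plateau far longer than an exhaustive search of the parameter space would take. No lower bound on the number of loss evaluations could give such a conclusion.

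The idea is as follows. Seen from a limited number of points, the plateau looks like a stationary Gaussian field. We show that this field has no flat valleys, so that moving a small fixed distance costs a definite amount of loss. The field is bounded, and therefore the optimizer can afford only $e^{O(\sqrt m\log m)}$ moves. These are too few to reveal that the true landscape is not Gaussian.

A single move can take extremely long, and approximation errors could accumulate meanwhile. We control them by a stability bound that does not depend on the duration of the move.

Gaussian limits of VQA losses are known [7, 10], and our Lemma 1 is an adaptive version of them. Treating a run of tiny improvements as an unlikely coincidence is an idea from the smoothed analysis of local search [11]. Our implementation uses quantitative Sard theory in the spirit of Refs. [12, 13].

## II. Barren plateaus

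### A. Models and training

Let $d=2^n$, and let $Q_1,\dots,Q_m$ be independent, uniformly random, non-identity Pauli strings. Set
$$
|\psi(\phi)\rangle=e^{-i\phi_mQ_m/2}\cdots e^{-i\phi_1Q_1/2}|0\rangle^{\otimes n}.\tag{1}
$$
Each of the following models has a size parameter $\Omega$.

**Model A (fixed Hamiltonian).** Let $H$ be Hermitian and traceless, with $\operatorname{Tr}H^2=d$ and $\|H\|\le d^{1/100}$. After rescaling, this covers every nonzero sum of $poly(n)$ non-identity Pauli strings. Fix a ground state $|g\rangle$, of energy $E_0$, and a point $\phi_*$. Let $W$ be Haar random conditioned on $W|\psi(\phi_*)\rangle=|g\rangle$. Put
$$L(\phi)=\langle\psi(\phi)|W^\dagger HW|\psi(\phi)\rangle,\qquad\Omega=d .$$
The global minimum of $L$ is $E_0$.

**Model B (random Pauli observable).** Let $M\le d^{1/2}$. Take independent uniform non-identity Pauli strings $P_i$ and independent standard Gaussians $c_i$. Put
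$$L(\phi)=M^{-1/2}\sum_{i=1}^Mc_i\langle\psi(\phi)|P_i|\psi(\phi)\rangle,\qquad\Omega=M .$$
Apart from the number of terms, this is a Clifford VQA in the sense of Ref. [8]. An optimized term contributes an amount of order $M^{-1/2}\ge d^{-1/4}$.

In both models the plateau fluctuates on the much smaller scale $d^{-1/2}$. We choose an independent, uniformly random initial point $\phi_0$ and magnify the landscape by setting $f(x)=\sqrt d\,L(\phi_0+x)$. Training is the diffusion
$$
dX_t=-\nabla f(X_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad X_0=0 .\tag{2}
$$
This is the usual continuous model of noisy gradient descent. Informally, step size $h$ and $S$ shots per circuit correspond to $\tau\sim h\,2^n/S$. At small $\tau$ the gradients of the plateau are well resolved.

We assume throughout that
$$
m\ge100n,\qquad \Omega^{-1/1000}\le\tau\le e^{-C\sqrt m\log m},\tag{3}
$$
where $C$ is a large absolute constant fixed in Sec. III B. In Model A the window is nonempty for all $100n\le m\le cn^2/\log^2n$. In Model B it is nonempty when $M\ge e^{1000C\sqrt m\log m}$. Condition (3) implies $m\le\log^2\Omega$.

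All implicit constants are absolute, and $n$ is large. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

### B. Fluctuations of the plateau

The function $f$ is a trigonometric polynomial of degree one in each variable. It therefore obeys the shift rule
$$\partial_pf(x)=\tfrac12\big[f(x+\tfrac\pi2\mathbf e_p)-f(x-\tfrac\pi2\mathbf e_p)\big].$$
Every partial derivative is thus an average of signed values of $f$. Summing the Taylor series gives, for any such polynomial,
$$
|\partial^\alpha f(x+z)|\le\|f\|_\infty\, e^{\|z\|_1},\qquad x\in\mathbb R^m,\ z\in\mathbb C^m.\tag{4}
$$

Let $e_0(t)=\cos^2\frac t2$, $e_1(t)=\sqrt2\sin\frac t2\cos\frac t2$ and $e_2(t)=\sin^2\frac t2$. With independent standard Gaussians $g_\gamma$, define
$$
F(x)=\sum_{\gamma\in\{0,1,2\}^m}g_\gamma\prod_{p=1}^me_{\gamma_p}(x_p).\tag{5}
$$
This field is stationary, with covariance $K(x,x')=\prod_p\cos^2\frac{x_p-x'_p}2$.

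By (4), $\|F\|_\infty$ is at most twice the maximum of $|F|$ on a grid of $(7m)^m$ points. A union bound gives $\|F\|_\infty\le m$ with high probability. On this event, the first three derivatives of $F$ have operator norm at most $\Lambda:=m^3$. This also holds at complex points within distance $m^{-1/2}$ of $\mathbb R^m$.

**Lemma 1 (Gaussian approximation).** *Let $N=\lfloor\Omega^{1/100}\rfloor$. Consider a randomized algorithm that adaptively chooses at most $N$ points $x_j$. Its only information about the instance consists of the answers $f(x_j)+\xi_j/N$, with independent standard Gaussians $\xi_j$. In both models:*

*(i) The law of its transcript is within total variation distance $o(1)$ of the law obtained with $F$ in place of $f$.*

*(ii) With high probability, $|f(x_j+z)|\le\Omega$ for all $j$ and all $z\in\mathbb C^m$ with $\|z\|_\infty\le1/m$.*

The proof is in App. A.

## III. Traps in barren plateaus

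### A. Main result

Put $r=m^{-1000}$ and $y_0=0$. After the diffusion (2) reaches $y_j$, let $y_{j+1}$ be the point at which it first leaves the ball $B(y_j,r)$. We call the time interval in between a *sojourn*.

**Theorem 1 (Trapping).** *Consider Model A or B under condition (3), and let $T=\exp(\tau^{-1/2})$. With high probability over the instance, the initial point and the noise, the following hold.*

*(i) The interval $[0,T]$ is covered by at most $e^{C\sqrt m\log m}$ sojourns.*

*(ii) On all the corresponding balls, $|L|\le2m\,2^{-n/2}$.*

*(iii) Each of these sojourns that lasts longer than $\tau^{-11m}$ takes place in a ball containing an exact local minimum of $L$.*

Apart from a total time of at most $\tau^{-12m}\ll T$, the optimizer is therefore within distance $2r$ of an exact LM with exponentially small loss. It reaches neither the ground state of Model A nor a siloed minimum of depth of order $M^{-1/2}$ in Model B. In Model A one can take $T=\exp(2^{n/2000})$. Some limit on $T$ is necessary, because the diffusion is ergodic on the torus of angles.

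### B. Absence of flat valleys

**Theorem 2 (No flat valleys).** *There is an absolute constant $C_1$ such that, with $\epsilon=e^{-C_1\sqrt m\log m}$, the following holds with high probability. For every $E\in\mathbb R$, each connected subset of*
$$\{x:\ |\nabla F(x)|\le\epsilon,\ |F(x)-E|\le\epsilon\}$$
*has diameter less than $r/4$.*

We set $C=20C_1$ in (3), so that $\tau\le\epsilon^{20}$.

The proof needs two lemmas, established in App. B. Let $k=\lceil\sqrt m\rceil$ and $\lambda=m^{-20}$. Call a realization of $F$ *regular* if $\|F\|_\infty\le m$ and, at every point with $|\nabla F|\le\lambda$:

- (a) the Hessian has fewer than $k$ eigenvalues in $[-\lambda,\lambda]$;
- (b) $|\nabla^2F\,v|\ge\lambda|v|$ for every $v$ with at most $k$ nonzero coordinates.

**Lemma 2 (Regularity).** *$F$ is regular with high probability.*

**Lemma 3 (Nearly critical values).** *Let $\Psi=(p_1,\dots,p_k)/p_0$, where the $p_i$ are real polynomials of degree at most $D\ge1$ in $q>k$ variables. Let*
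$$Z=\{z:\ |z|<2,\ p_0(z)\ne0,\ \|\Psi'(z)\|_{HS}<\kappa\}.$$
*Then $\operatorname{vol}\Psi(Z)\le(4q\kappa)^k(10D)^q$.*

*Proof of Thm. 2.* A valley forces $k$ critical values to nearly coincide. We show that this is too unlikely to happen anywhere in the landscape.

*Step 1: selecting $k$ coefficients.* Suppose that a regular $F$ has a connected set violating the conclusion. This set contains points $x_1,\dots,x_k$, all within $r/8$ of $x_1$, at pairwise distances at least $r/m$.

Round $x_1$ to a fixed $(r/8)$-net of the torus, and round $E$ to a multiple of $\epsilon$. There are $m^{O(m)}/\epsilon$ possible outcomes. By stationarity it suffices to treat the net point $0$. Then
$$
|x_j|\le r/4,\qquad|\nabla F(x_j)|\le\epsilon,\qquad|F(x_j)-E|\le2\epsilon .\tag{6}
$$

For $v=x_i-x_j$ with $i\ne j$, Taylor's formula gives
$$|\nabla^2F(x_j)v|\le2\epsilon+\Lambda|v|^2\le\lambda|v|/2.$$
At least $k$ coordinates of $v$ exceed $\lambda|v|/(8\Lambda\sqrt m)$ in modulus. Otherwise, deleting the smaller coordinates would contradict (b).

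For each $j$ we can therefore choose distinct coordinates $p(i)$, $i\neq j$, such that $x_i$ and $x_j$ differ by at least $m^{-O(1)}$ in coordinate $p(i)$. Write $t_p=\tan(x_p/2)$. The basis functions in (5) include
$$e_S(x)=2^{|S|/2}\prod_p\cos^2\tfrac{x_p}2\prod_{p\in S}t_p,\qquad S\subset\{1,\dots,m\}.$$
Consider the function
$$\prod_p\cos^2\tfrac{x_p}2\ \prod_{i\ne j}\big(t_{p(i)}-t_{p(i)}(x_i)\big),$$
normalized to equal $1$ at $x_j$. It vanishes at the other $x_i$. It is a combination of the $e_S$ with $|S|<k$, and its coefficients have $\ell_1$ norm $m^{O(k)}$.

Among the sets of size less than $k$, choose $S_1,\dots,S_k$ maximizing $|\det(e_{S_i}(x_j))|$. By Cramer's rule, every vector $(e_S(x_j))_j$ with $|S|<k$ is a combination of the chosen ones with coefficients of modulus at most one. Hence
$$
\big\|(e_{S_i}(x_j))^{-1}\big\|\le\Gamma=m^{O(k)}.\tag{7}
$$
There are $m^{O(m)}$ choices of $S_1,\dots,S_k$.

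Fix $E$ and these sets. Condition on all coefficients in (5) except the vector $a\in\mathbb R^k$ multiplying $e_{S_1},\dots,e_{S_k}$. Call $a$ *bad* if the resulting field $F_a$ is regular and has points satisfying (6) and (7). Put $s=\sqrt\epsilon$. We claim that for every bad $a_0$,
$$
\operatorname{vol}\{a\text{ bad}:\ |a-a_0|\le s\}\le m^{O(m)}\epsilon^k .\tag{8}
$$
None of the implicit constants here or below depends on $C_1$.

*Step 2: removing the stiff directions.* Let $F_0=F_{a_0}$, and let $x_0$ be one of its points satisfying (6). Let $U$ be spanned by $k$ eigenvectors of $\nabla^2F_0(x_0)$ with eigenvalues of smallest modulus. Let $\Pi$ project onto $U^\perp$. By (a), the restriction $A$ of this Hessian to $U^\perp$ satisfies $\|A^{-1}\|\le1/\lambda$.

Put $\rho=m^{-30}$. For $u$ in the complexification of $U$ with $|u|\le\rho$, consider the map
$$w\mapsto w-A^{-1}\Pi\nabla F_0(x_0+u+w)$$
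on the complex ball $|w|\le\rho$ in $U^\perp$. Its Lipschitz constant is at most $2\Lambda\rho/\lambda<1/2$. It moves the origin by at most $(\epsilon+\Lambda\rho^2)/\lambda<\rho/2$.

It therefore has a unique fixed point $w(u)$, which is holomorphic in $u$ and real for real $u$. The map $Y(u)=x_0+u+w(u)$ satisfies
$$
\Pi\nabla F_0(Y(u))=0,\qquad\Pi\,\nabla^2F_0(Y(u))\,Y'(u)=0 .\tag{9}
$$
By Cauchy's estimate, $\|Y'(u)\|\le3$ for $|u|\le r$.

Now let $a=a_0+\alpha$ be bad, with $|\alpha|\le s$. Write its points as $x_j=x_0+u_j+w_j$, with $u_j\in U$ and $w_j\in U^\perp$. Since $|\nabla F_0(x_j)|\le m^{O(1)}s$, the contraction property shows that $\Delta_j=x_j-Y(u_j)\in U^\perp$ has norm at most $m^{O(1)}s$. Taylor's formula gives
$$\nabla F_a(x_j)=\nabla F_a(Y(u_j))+\nabla^2F_0(Y(u_j))\Delta_j+O(m^{O(1)}s^2).$$
By (9), multiplication by $Y'(u_j)^T$ removes the Hessian term. Expanding the value of $F_a$ as well, we obtain
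$$
|F_a(Y(u_j))-E|+|\nabla_u(F_a\circ Y)(u_j)|\le m^{O(1)}\epsilon .\tag{10}
$$

*Step 3: bounding the volume.* We have $F_a\circ Y=b_0+\sum_i\alpha_ib_i$, where $b_0=F_0\circ Y$ and $b_i=e_{S_i}\circ Y$. By (4), these functions are $O(m)$ on the complex ball of radius $\rho$.

Replace them by their Taylor polynomials of degree $m$. On $|u|\le r$, this changes values and gradients by at most $m^{O(1)}(r/\rho)^m\le\epsilon$, so (10) remains valid. If $C_1$ is large, (7) shows that the matrix $\mathsf B(u)=(b_i(u_j))_{j,i=1}^k$ has inverse of norm at most $2\Gamma$.

For a suitable $\epsilon'=m^{O(1)}\epsilon$, define
$$\Psi(u_1,\dots,u_k,v)=\mathsf B(u)^{-1}\big(E-b_0(u_j)+\epsilon'v_j\big)_{j=1}^k .$$
By (10), $\alpha=\Psi(u,v)$ for some $|v|<1$. Differentiation gives
$$(\mathsf B\,d\Psi)_j=\epsilon'dv_j-\Big(\nabla b_0(u_j)+\sum_i\Psi_i\nabla b_i(u_j)\Big)\cdot du_j .$$
Using (10) again, $\|\Psi'\|_{HS}<m^{O(k)}\epsilon$ at this point. The map $\Psi$ depends on $a_0$ but not on $\alpha$. Lemma 3, with $q=k^2+k$ and $D=km$, now proves (8).

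*Step 4: the union bound.* Tile $\mathbb R^k$ by cubes of diameter $s$. The maxima of the Gaussian density on these cubes sum to at most $(m/s)^k$. By (8), $a$ is bad with probability at most $m^{O(m)}\epsilon^{k/2}$. Summing over the choices made in Step 1 gives $m^{O(m)}\epsilon^{k/2-1}$, which is $o(1)$ for large $C_1$. ∎

### C. Leaving a small ball

For $0<\theta\le1$, call a smooth function $h$ on the closed ball $B(y,r)$ *$\theta$-steep* if:

- $|h|\le m/\theta$, and $|\nabla h|,\|\nabla^2h\|\le m^2/\theta$;
- no path in the ball of diameter at least $r/4$ satisfies both $|\nabla h|\le\theta\epsilon$ and $|h-h(y)|\le\theta\epsilon$ throughout.

By Thm. 2 and (4), with high probability $F$ is $1$-steep on every such ball. The next two lemmas are proved in App. C.

**Lemma 4 (Cost of a move).** *Let $f$ be $\frac12$-steep on $B(y,r)$. Start the diffusion (2) at $y$, and let $\sigma$ be its exit time. With probability at least $1-\tau$, both of the following hold.*

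*(i) If $\sigma\le T$, then $f(X_\sigma)\le f(y)-\epsilon^3$.*

*(ii) If $f$ has no local minimum in the open ball, then $\sigma\le\tau^{-11m}$.*

**Lemma 5 (Stability of the exit point).** *Let $V_0,V_1$ be smooth on a closed ball of radius at most one in $\mathbb R^m$, $m\ge3$. Suppose that $|V_i|\le\beta$, $|V_1-V_0|\le\delta$ and $|\nabla(V_1-V_0)|\le\delta$. Start the diffusions $dX=-\nabla V_i\,dt+\sqrt2\,dB$ at the center. The laws of their exit points are within total variation distance $O\big(\delta\sqrt{m(\beta+\log m)}\big)$.*

The exit time in Lemma 5 can be exponential in $\beta$, but the bound grows only as $\sqrt\beta$. This is what lets a finite-precision approximation control the dynamics up to time $T$.

### D. Proof of Theorem 1

Set $J=\lceil5m/\epsilon^3\rceil\le\tau^{-1/5}$ and $\nu=\lceil3\log\Omega/(1000\log m)\rceil$. Consider the following algorithm, which starts at $0$ and runs for $J$ rounds.

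At the current center $y$, it queries the points needed to estimate all derivatives of order at most $\nu$ by the shift rule. It forms the resulting Taylor polynomial $p$. It then samples the next center from the exit law, on $B(y,r)$, of the diffusion with potential $p$.

The total number of queries is at most
$$J(2m+1)^\nu\le Jm^2\Omega^{0.006}\le N,$$
so Lemma 1 applies.

With high probability every answer has error at most $N^{-1/2}=O(\tau^5)$, and then so does every derivative estimate. By Lemma 1(ii) and Cauchy's estimates, the Taylor remainder and its first two derivatives are bounded on $B(y,r)$ by
$$m^{O(1)}\,\Omega\,(2mr)^\nu\le\Omega^{-1}.$$
Thus, with high probability, $p$ is within $\tau^3$ of $f$ in $C^2(B(y,r))$ in every round. The same holds when the algorithm is run on $F$, with (4) replacing Lemma 1(ii).

When the algorithm is run on $F$, with high probability all its polynomials are therefore $\frac34$-steep. This is a property of the transcript. By Lemma 1(i), it also holds with high probability when the algorithm is run on $f$. Consequently $f$ is $\frac12$-steep on all $J$ balls visited by the algorithm.

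We now couple the algorithm's centers with the true centers $y_j$, one round at a time. Suppose that the centers agree so far, that $p$ is $\frac34$-steep, and that $p$ is within $\tau^3$ of $f$. After a change of time, Lemma 5 applies to $p/\tau$ and $f/\tau$, with $\beta=2m/\tau$ and $\delta=\tau^2$. The next centers can be made equal except with probability $O(m\tau^{3/2})\le\tau$.

Since $J\tau=o(1)$, with high probability $f$ is $\frac12$-steep on the first $J$ balls of the true diffusion. Condition on $f$, and apply Lemma 4 and the strong Markov property on each of these balls where steepness holds. The total failure probability is at most $J\tau$.

If all $J$ sojourns ended by time $T$, the value of $f$ would decrease by $J\epsilon^3\ge5m$. This is impossible, because $|f|\le2m$ on these balls. Hence the first $J$ sojourns cover $[0,T]$, which proves (i) and (ii). Part (iii) follows from Lemma 4(ii). ∎

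## IV. Discussion

In the two models studied here, accurate gradients do not overcome the BP. They lead the optimizer into an exact LM of the plateau's own fluctuations. This is compatible with the siloed minima of Ref. [8], which may well matter for initializations placed inside a gorge. They are not where training from a random point ends.

The result has three main limitations.

1. Both models contain superpolynomially much randomness, in the Haar layer or in the observable. We do not cover instances with a polynomial-size description, or brickwork circuits.
2. Thm. 2 allows $e^{O(\sqrt m\log m)}$ moves, while Lemma 1 handles at most $2^{O(n)}$. This is the source of the restriction $m=O(n^2/\log^2n)$.
3. The temperature can be exponentially small, but not zero. Our argument does not control exact gradient flow, whose path near a saddle can depend on arbitrarily fine details of the loss.

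Whether the number of moves is in fact polynomial in $m$ remains open.

## Appendix A: Proof of Lemma 1

### 1. Overlaps

Fix $\phi,\phi'$. Adding the $p$-th gate multiplies the overlap of the two states by $\cos\frac{\phi_p-\phi'_p}2$. It also adds a term of modulus at most $|\langle u|Q_p|v\rangle|$, where the unit vectors $u,v$ are independent of $Q_p$.

The sum of $|\langle u|Q|v\rangle|^2$ over all $d^2$ Pauli strings equals $d$. The added term therefore has mean square at most $2/d$, and
$$
\Big\|\langle\psi(\phi)|\psi(\phi')\rangle-\prod_p\cos\tfrac{\phi_p-\phi_p'}2\Big\|_{L^2}\le m\sqrt{2/d}.\tag{A1}
$$

### 2. Gaussian fields with close covariances

Suppose that, given some random data $\omega$, a field is centered Gaussian with covariance $K_\omega$. Suppose also that for all fixed $x,x'$,
$$
\mathbb E|K_\omega(x,x')-K(x,x')|\le\eta=O(m\Omega^{-1/2}).\tag{A2}
$$
We show that the joint law of $\omega$ and the transcript is $o(1)$-close to the *product law*, in which the algorithm runs on an independent copy of $F$.

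Fix the internal randomness of the algorithm, so that each query is a function of the earlier answers. Multiplying conditional densities shows that the density at an answer vector $\mathbf y$ is the centered Gaussian density with covariance
$$\Sigma_\omega=(K_\omega(x_i,x_j))+N^{-2}I,$$
where the points $x_j$ are those determined by $\mathbf y$. For $F$ the same holds with the matrix $\Sigma$ built from $K$.

Under the product law the queries are independent of $\omega$. Hence $\|\Sigma_\omega-\Sigma\|\le N^3\eta$ with high probability, by Markov's inequality. Also $|\mathbf y|^2\le N^2$ with high probability, since $\|F\|_\infty\le m$.

Both inverse matrices have norm at most $N^2$. On these events the logarithm of the density ratio is therefore $O(N^9\eta)=o(1)$. This proves the assertion.

### 3. Model B

Let $\omega$ consist of $\phi_0$ and all the Pauli strings. Put $f_i(x)=\sqrt d\,\langle\psi|P_i|\psi\rangle$, with $\psi=\psi(\phi_0+x)$. Then $K_\omega(x,x')=M^{-1}\sum_if_i(x)f_i(x')$. Its average over the $P_i$ is $|\langle\psi|\psi'\rangle|^2+O(1/d)$.

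We use Corollary 1.2 of Ref. [14]. It states that a product of at least $(4\log2)nt^2+4t\log(1/\zeta)$ random Pauli rotations with uniform angles is a $t$-design with diamond-norm error at most $\zeta$. Since $m\ge100n$, we may take $t=4$ and $\zeta=d^{-2}$.

The Haar average of $\langle P\rangle^4$ is at most $3/d^2$, so $\mathbb Ef_i(x)^4\le4$. Thus $K_\omega$ differs from its average over the $P_i$ by at most $2/\sqrt M$ in $L^2$. Together with (A1), this gives (A2) and proves (i).

For (ii), let $R_i(x)=\sup_{\|z\|_\infty\le1/m}|f_i(x+z)|$. The shift rule gives $\|\partial^\alpha f_i(x)\|_{L^2}\le2$, and the Taylor series then gives $\|R_i(x)\|_{L^2}\le2e$.

Under the product law, and hence also under the true law, $M^{-1}\sum_iR_i(x_j)^2\le N^2$ for all $j$ with high probability. Also $\sum_ic_i^2\le2M$ with high probability. Cauchy–Schwarz gives $|f(x_j+z)|\le N\sqrt{2M}\le\Omega$.

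### 4. Model A

Part (ii) follows from (4), since $e\sqrt d\,\|H\|\le d$.

For (i), let $\omega$ consist of $\phi_0$ and the generators. Decompose
$$\psi(\phi_0+x)=z(x)\psi(\phi_*)+v(x),\qquad v(x)\perp\psi(\phi_*).$$
Write the restriction of $H$ to $g^\perp$ as $H'-E_0/(d-1)$, where $H'$ is traceless. Then
$$f(x)=b(x)+\langle v(x)|\mathsf Y|v(x)\rangle,$$
where
$$\mathsf Y=\sqrt d\,W^\dagger H'W,\qquad b=\sqrt d\,E_0\Big(|z|^2-\frac{|v|^2}{d-1}\Big).$$
Given $\omega$, the law of $\mathsf Y$ is unitarily invariant on $\psi(\phi_*)^\perp$. By (A1) and the uniformity of $\phi_0$,
$$\mathbb E|z(x)|^2\le2^{1-m}+4m^2/d .$$
Hence $\mathbb E|b(x)|\le d^{-1/3}$.

Compare $f$ with the field $\langle v(x)|\mathsf G|v(x)\rangle$, where $\mathsf G$ is a standard Gaussian Hermitian matrix on the same space. Its covariance $|\langle v(x)|v(x')\rangle|^2$ satisfies (A2), so App. A 2 applies to it. In particular, along its transcript all $|b(x_j)|$ are at most $N^{-3}$ with high probability.

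For either matrix, orthonormalize the vectors $v(x_j)$ as they are queried. Add an arbitrary new basis vector whenever $v(x_j)$ lies in the previous span. Given the noise variables and the matrix corner revealed so far, the matrix is still invariant under unitaries fixing the earlier basis vectors.

The resulting $N\times N$ corner, $\mathsf Y_N$ or $\mathsf G_N$, therefore has the same law as a corner in a fixed basis, and is independent of the noise. Each transcript can be generated by sampling this corner first.

It now suffices to couple the corners so that $\|\mathsf Y_N-\mathsf G_N\|\le N^{-3}$ with high probability. Indeed, while the transcripts agree, the means of the next answers then differ by at most $2N^{-3}$. These answers can be coupled except with probability $O(N^{-2})$.

Let $\mathsf Z$ be a standard complex Gaussian $(d-1)\times N$ matrix with rows $z_l^\dagger$, and let $\mathsf S=\mathsf Z^\dagger\mathsf Z/(d-1)$. If $h_l$ are the eigenvalues of $H'$, then $\mathsf Y_N$ has the law of
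$$\big(1+O(d^{-1/2})\big)\,\mathsf S^{-1/2}\,\mathsf T\,\mathsf S^{-1/2},\qquad\mathsf T=\frac{\sum_lh_l(z_lz_l^\dagger-I)}{(\sum_lh_l^2)^{1/2}} .$$
Since $\mathbb E\|\mathsf S-I\|_{HS}^2=N^2/(d-1)$, we have $\|\mathsf S-I\|\le d^{-1/3}$ with high probability. The matrix $\mathsf T$ has the same covariance as $\mathsf G_N$. It is a sum of independent centered terms whose third absolute moments add up to $O(N^3\|H\|/\sqrt d)$.

Yurinskii's coupling [15, Ch. 10, Thm. 10] applies to any such sum in $\mathbb R^p$ with total third moment $\beta$. It provides a Gaussian vector of equal covariance within distance $3\delta$, except with probability $O(B(1+|\log B|/p))$, where $B=\beta p/\delta^3$. Taking $p=N^2$ and $\delta=N^{-4}$ gives $B=O(N^{17}\|H\|/\sqrt d)=o(1)$. Since $\|\mathsf G_N\|\le N^2$ with high probability, this yields the required coupling. ∎

## Appendix B: Nearly critical points

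### 1. Proof of Lemma 2

By (5) and stationarity, the gradient at a fixed point has independent $\mathcal N(0,\frac12)$ entries and is independent of the Hessian $\mathsf H$. Moreover, $\mathsf H+\frac12F\cdot I$ has independent $\mathcal N(0,\frac14)$ entries on and above the diagonal, independent of the value of $F$. We condition on this value.

Suppose that $\mathsf H$ has $k$ eigenvalues in $[-2\lambda,2\lambda]$. Take a basis matrix of the corresponding eigenspace, and a set $\mathcal I$ of $k$ rows with maximal minor. After a change of basis, these rows form the identity. By Cramer's rule the other rows, indexed by $\mathcal J$, form a matrix $R$ with entries bounded by one. Thus $\|R\|\le m$ and
$$\mathsf H_{\mathcal{II}}+\mathsf H_{\mathcal{IJ}}R=O(m\lambda),\qquad\mathsf H_{\mathcal{JI}}+\mathsf H_{\mathcal{JJ}}R=O(m\lambda).$$

Choose a matrix $R_0$ with $\|R_0\|\le m$ that satisfies the second relation and depends only on $\mathsf H_{\mathcal{JI}}$ and $\mathsf H_{\mathcal{JJ}}$. By symmetry of $\mathsf H$,
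$$\mathsf H_{\mathcal{IJ}}R=-R_0^T\mathsf H_{\mathcal{JJ}}R+O(m^2\lambda)=R_0^T\mathsf H_{\mathcal{JI}}+O(m^2\lambda).$$
The block $\mathsf H_{\mathcal{II}}$ is therefore within $O(m^2\lambda)$ of a matrix determined by the other entries. Summing over $\mathcal I$, the probability of this event is at most
$$m^k\,O(m^2\lambda)^{k(k+1)/2}\le m^{-8m}.$$

Next, let $v$ be a fixed unit vector supported on $k$ coordinates. The other coordinates of $\mathsf Hv$ are independent $\mathcal N(0,\frac14)$ variables, so $\Pr(|\mathsf Hv|\le3\lambda)\le O(\lambda)^{m-k}$. The set of all such vectors has a $(\lambda/\Lambda)$-net of size $m^{O(k)}$. The total probability over this net is again at most $m^{-8m}$.

Finally, take a $(\lambda/\Lambda)$-net of the torus with $O(\Lambda\sqrt m/\lambda)^m$ points. If $\|F\|_\infty\le m$ but $F$ is not regular, then some net point has $|\nabla F|\le2\lambda$ and satisfies one of the two Hessian events. The gradient event has probability $O(\lambda)^m$. The union bound is at most $2m^{4m}m^{-8m}=o(1)$. ∎

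### 2. Proof of Lemma 3

The function
$$\chi=(4-|z|^2)\,p_0^6\,(\kappa^2-\|\Psi'\|_{HS}^2)$$
is a polynomial of degree at most $8D$. It is positive on $Z$ and zero on $\partial Z$. By Sard's theorem, for almost every $h\in\mathbb R^q$ the set
$$\Sigma_h=\{(z,\mu)\in Z\times\mathbb R^k:\ \Psi'(z)^T\mu-\nabla\chi(z)=h\}$$
is a regular level set, and hence a manifold of dimension $k$.

Let $Z_h=\{z\in Z:\chi(z)>4|h|\}$. Almost every $\alpha\in\Psi(Z_h)$ is a regular value of $\Psi|_Z$. On its fiber, $\chi(z)+h\cdot z$ exceeds $2|h|$ somewhere, while its boundary values are at most $2|h|$. It therefore attains a maximum in $Z$. The Lagrange multiplier rule then gives $\alpha\in\Psi(\Sigma_h)$.

Every $k\times k$ minor of $\Psi'$ is at most $\kappa^k$ in modulus on $Z$. The area formula gives
$$\operatorname{vol}\Psi(Z_h)\le\int_{\Sigma_h}|d\Psi_1\wedge\dots\wedge d\Psi_k|\le\kappa^k\sum_{|\mathcal I|=k}\int_{\Sigma_h}|dz_{\mathcal I}| .$$

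For almost every value of $z_{\mathcal I}\in[-2,2]^k$, its preimages in $\Sigma_h$ are nondegenerate solutions of $q$ equations in $q$ unknowns. After multiplication by $p_0^2$, the equations are polynomial of degree at most $10D$. By Bézout's theorem there are at most $(10D)^q$ such solutions.

Each integral in the last sum is thus at most $4^k(10D)^q$, and there are at most $q^k$ of them. Letting $h\to0$ proves the lemma. ∎

## Appendix C: Diffusion in a ball

### 1. Proof of Lemma 4

Let $p_t(x,z)$ be the transition density of the diffusion killed on leaving the ball. Conjugation by $e^{-f/2\tau}$ turns its generator into $\tau\Delta-|\nabla f|^2/4\tau+\Delta f/2$. The Feynman–Kac formula gives
$$p_t(x,z)\le(4\pi\tau t)^{-m/2}\exp\Big(-\frac{|x-z|^2}{4\tau t}+\frac{\Lambda|x-z|}{2\tau}+\frac{m\Lambda t}2\Big).$$
At $t=\tau^2$ this is at most $\tau^{-2m}$. The semigroup property extends this bound to all later times. Reversibility then gives
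$$
p_t(x,z)\le\tau^{-2m}\min\{1,e^{(f(x)-f(z))/\tau}\},\qquad t\ge\tau^2.\tag{C1}
$$

*Part (i).* Consider the following two events on the time interval $[0,T]$.

- Every increment of $\sqrt{2\tau}B$ over a time at most one has norm at most $\epsilon^4$.
- For all multiples $t<t'<\sigma$ of $\tau^2$, we have $f(X_{t'})\le f(X_t)+\epsilon^4$.

The first fails with probability at most $O(mT)e^{-\epsilon^8/O(m\tau)}$. By (C1), the second fails with probability at most $O(T^2\tau^{-2m-4})e^{-\epsilon^4/\tau}$. Both bounds are less than $\tau/3$, since $\epsilon\ge\tau^{1/20}$ and $\log T=\tau^{-1/2}$. On these events,
$$f(X_{t'})\le f(X_t)+\epsilon^3\qquad\text{for all }t\le t'\le\min(\sigma,T).$$

Suppose that $\sigma\le T$ but $f(X_\sigma)>f(y)-\epsilon^3$. Then throughout the sojourn,
$$
-2\epsilon^3\le f(X_t)-f(y)\le\epsilon^3 .\tag{C2}
$$
By steepness, there is a time $t$ with $|X_t-y|\le r/2$ and $G:=|\nabla f(X_t)|>\epsilon/2$.

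During the next interval of length $h=r/(4\Lambda)$ the process remains in the ball. Its maximal displacement $D$ satisfies $D\le h(G+\Lambda D)+\epsilon^4$, so $D\le2hG$. It follows that
$$|X_{t+h}-X_t+h\nabla f(X_t)|\le hG/4 .$$
Taylor's formula now gives
$$f(X_{t+h})\le f(X_t)-hG^2/2<f(X_t)-3\epsilon^3,$$
which contradicts (C2).

*Part (ii).* We use a path argument of the kind found in Ref. [16]. Suppose that there is no LM in the open ball. Then every point $x$ is joined to the boundary by a path on which $f<f(x)+\tau$. Otherwise, the component of this sublevel set containing $x$ would contain an interior minimum.

Shortcut the path inside the cubes of a grid of side $\tau^2$, using at most one straight segment per cube. Extend it radially beyond the boundary by $\tau^2$. The new path $\gamma$ has length at most $\tau^{-2m}$. On the part of its $\tau^2$-neighborhood inside the ball, $f\le f(x)+3\tau$.

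Let $u$ be smooth and compactly supported in the ball. For $|v|<\tau^2$, the value $u(x+v)$ is minus the integral of $\nabla u$ along $\gamma+v$. Cauchy–Schwarz and integration over $v$ give
$$\int_{B(x,\tau^2)}u^2e^{-f/\tau}\le e^4\tau^{-4m}\int|\nabla u|^2e^{-f/\tau}.$$
Cover the ball by $\tau^{-3m}$ such small balls. It follows that the lowest Dirichlet eigenvalue of the diffusion is at least $\tau^{9m}$. By (C1) and $|f|\le2m$,
$$\Pr(\sigma>t+\tau^2)\le\tau^{-2m}e^{2m/\tau}\exp(-\tau^{9m}t).$$
At $t=\tau^{-10m}$ this is less than $\tau/3$. ∎

### 2. Proof of Lemma 5

Put $g=V_1-V_0$ and $\varrho=e^{-V_0-sg}$ for $0\le s\le1$. Fix a smooth boundary function $h$ with $0\le h\le1$. The expected value of $h$ at the exit point is $u(x)$, where $x$ is the center and $u$ solves $\operatorname{div}(\varrho\nabla u)=0$ with boundary value $h$. It suffices to bound $\partial_su(x)$ uniformly in $s$ and $h$.

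Let $w\ge0$ be the Green function, which vanishes on the boundary and satisfies $-\operatorname{div}(\varrho\nabla w)=\delta_x$. Differentiating the equation for $u$ gives
$$
\partial_su(x)=-\int\varrho\,w\,\nabla g\cdot\nabla u .\tag{C3}
$$
Since $\operatorname{div}(\varrho\nabla u^2)=2\varrho|\nabla u|^2$, the quantity $2\int\varrho w|\nabla u|^2$ is the variance of $h$ at the exit point. Hence
$$
\int\varrho\,w|\nabla u|^2\le1 .\tag{C4}
$$

Test the equation for $w$ against $\min(w,t)$ and against a truncated logarithm of $w$. This gives
$$
\int_{w<t}\varrho|\nabla w|^2=t,\qquad\int_{a<w<b}\varrho\frac{|\nabla w|^2}w=\log\frac ba .\tag{C5}
$$
Apply the Sobolev inequality $\|v\|_{2m/(m-2)}\le4\|\nabla v\|_2$ to $v=\min(w,t)$. The first identity in (C5) yields
$$\operatorname{vol}\{w>t\}\le(16e^\beta/t)^{m/(m-2)}.$$
Integrating over $t>b$, we find $b\ge1$ with $\log b=O(m(\beta+\log m))$ and $\int\varrho\,(w-b)_+\le1$.

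Set $a=e^{-\beta}$ and split $w=w_1+w_2$, where $w_1=\min(w,a)+(w-b)_+$. Then $w_1\le w$ and $\int\varrho w_1=O(1)$. By Cauchy–Schwarz and (C4), $w_1$ contributes $O(\delta)$ to (C3).

The function $w_2$ is Lipschitz and vanishes near the boundary, so $\int\varrho\,\nabla(gw_2)\cdot\nabla u=0$. Using (C4) and (C5),
$$\Big|\int\varrho\,w_2\nabla g\cdot\nabla u\Big|=\Big|\int_{a<w<b}\varrho\,g\,\nabla w\cdot\nabla u\Big|\le\delta\sqrt{\log(b/a)} .$$
Adding the two contributions and integrating over $s$ proves the lemma. ∎

## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. **9**, 4812 (2018).
2. A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio and P. J. Coles, *Effect of barren plateaus on gradient-free optimization*, arXiv:2011.12245.
3. L. Bittel and M. Kliesch, *Training variational quantum algorithms is NP-hard*, Phys. Rev. Lett. **127**, 120502 (2021).
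4. D. E. Koh, T. Mundo, I. Sakos and A. Varvitsiotis, *Training variational quantum algorithms is NP-hard, even locally*, arXiv:2610.05128.
5. E. R. Anschuetz, *Critical points in quantum generative models*, arXiv:2109.06957.
6. E. R. Anschuetz and B. T. Kiani, *Beyond barren plateaus: quantum variational algorithms are swamped with traps*, arXiv:2205.05786.
7. E. R. Anschuetz, *A unified theory of quantum neural network loss landscapes*, arXiv:2408.11901.
8. N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, *Barren plateaus are swamped with traps*, arXiv:2405.05332.
9. J. Kurchan and L. Laloux, *Phase space geometry and slow dynamics*, arXiv:cond-mat/9510079.
10. D. García-Martín, M. Larocca and M. Cerezo, *Deep quantum neural networks form Gaussian processes*, arXiv:2305.09957.
11. M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms **13**, 25 (2017).
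12. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264**, 495 (1983).
13. D. D'Acunto and K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc. **38**, 951 (2006).
14. J. Haah, Y. Liu and X. Tan, *Efficient approximate unitary designs from random Pauli rotations*, arXiv:2402.05239.
15. D. Pollard, *A User's Guide to Measure Theoretic Probability* (Cambridge University Press, 2002).
16. R. Holley, S. Kusuoka and D. Stroock, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal. **83**, 333 (1989).
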